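# Optimal Estimation of Density Matrices That Are Both Low-Rank and Pauli-Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low rank and sparsity in the Pauli basis have been studied as alternative assumptions in quantum state tomography. This paper asks what can be gained when both hold. Consider $d$-dimensional density matrices of rank at most $r$ whose Pauli coefficients satisfy $d^{-1}\sum_j|\beta_j|^\delta\le\pi$, with each Pauli matrix measured $n$ times. For $0<\delta<2$ and nonzero eigenvalues sufficiently above the noise level, the minimax squared Frobenius risk in the sparse regime is shown to be of order $\pi\{r\log d/(nd)\}^{1-\delta/2}$. Thus the rank constraint multiplies the effective sample size of the sparse problem by $d/r$. An estimator computable in $O(d^3)$ operations attains this rate without knowing $r$, $\pi$ or $\delta$. The formula fails at $\delta=0$, where the risk for pure states and small $\pi$ is of order $\sqrt\pi\log d/(nd)$. The reason is a sharp structure theorem: a pure state with at most $\pi d$ nonzero Pauli coefficients is Clifford equivalent to a state on $O(\sqrt\pi)$ qubits.

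**Key words and phrases:** Minimax estimation, Pauli matrices, principal component analysis, quantum state tomography, sparsity, stabilizer nullity, uncertainty principle.

**Running title:** Low-Rank and Pauli-Sparse Density Matrices.

## 1 Introduction

The state of a system of $b$ qubits is a density matrix of size $d=2^b$. In a basic tomography experiment, each Pauli matrix is measured $n$ times and the state is inferred from the resulting binomial counts. Because $d$ is exponentially large, the attainable accuracy depends on what structure the state has.

Cai *et al.* (2016) assumed that the Pauli coefficients are sparse and showed that thresholding them is rate-optimal. Koltchinskii and Xia (2015) assumed rank $r$ and obtained the squared Frobenius rate $r/n$, up to logarithms, for $r\le\sqrt n$. Cai, Kim and Wang (2017) pointed out that low-rank matrices fall outside the Pauli-sparse class. They imposed sparsity on the eigenvectors instead, and obtained faster rates by sparse principal component analysis (PCA). Their assumption depends on a known basis, and it excludes graph states, all of whose entries have the same modulus.

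The obstruction to combining the first two assumptions is an uncertainty principle: a state of rank $r$ has at least $d/r$ nonzero Pauli coefficients. This is still a tiny fraction of all $d^2$ coefficients. We ask how well a low-rank state can be estimated when it is nearly as Pauli-sparse as its rank permits, in the sense that $d^{-1}\sum_j|\beta_j|^\delta\le\pi$. For pure states in this class, neither thresholding nor low-rank estimation guarantees a risk below order $1/n$.

We show that the two structures reinforce each other. The optimal rate is the thresholding rate $\pi(\log d/n)^{1-\delta/2}$ with $n$ replaced by $nd/r$. The estimator first uses low rank to reduce the noise in every Pauli coefficient, and then thresholds. Exact sparsity behaves differently. We prove that a pure state with at most $\pi d$ nonzero coefficients has stabilizer nullity $O(\sqrt\pi)$, whatever the number of qubits, and that this order is best possible. This leads to a faster rate at $\delta=0$.

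For pure states, our sparsity measure is a power of the exponentiated stabilizer Rényi entropy of Leone, Oliviero and Hamma (2022). Bu (2024) characterized equality in the uncertainty principle, and our nullity bound describes near-equality for pure states. Its closest classical relative is Sanyal's (2019) theorem that a Boolean function with $s$ nonzero Fourier coefficients has Fourier dimension $O(\sqrt s\log s)$. Recent algorithms learn states of small nullity (Bittel *et al.* (2026)), bounded stabilizer extent (Arunachalam and Dutt (2026)), or sparse amplitudes (Sen (2026), Lee, Jiang and Sharma (2026)). They concern other classes and richer measurements.

Section 2 describes the measurement model. Section 3 introduces the parameter class and the estimator. Section 4 gives convergence rates and minimax lower bounds. Section 5 treats exactly sparse pure states. Section 6 contains the proofs, with technical lemmas proved in the Appendix.

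## 2 Quantum state tomography with Pauli measurements

### 2.1 Pauli matrices and Clifford unitaries

Index the standard basis $e_y$ of $\mathbb C^d$ by $y\in\mathbb F_2^b$. Let $B_1=I,B_2,\dots,B_{d^2}$ be the Pauli matrices. Each is Hermitian and unitary. Up to a phase, it acts as $e_y\mapsto(-1)^{z\cdot y}e_{y+x}$ for a unique pair $x,z\in\mathbb F_2^b$, and we call $x$ its *shift*.

Write $\dagger$ for conjugate transpose, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Every $d$-by-$d$ matrix $A$ satisfies

$$A=d^{-1}\sum_j\mathrm{tr}(AB_j)B_j,\qquad \|A\|_F^2=d^{-1}\sum_j|\mathrm{tr}(AB_j)|^2. \tag{2.1}$$

Let $A_J$ denote the part of this expansion with $j\in J$. A density matrix $\rho$ is positive semidefinite with unit trace, and its coefficients are $\beta_j=\mathrm{tr}(\rho B_j)\in[-1,1]$. It is *pure* if $\rho=\psi\psi^\dagger$ for a unit vector $\psi$.

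A *Clifford unitary* permutes the matrices $\pm B_j$ by conjugation. Up to phase there are $2^{O(b^2)}$ of them, and the images of $e_0$ under them are the *stabilizer states*. An abelian group of signed Pauli matrices not containing $-I$ has order $2^{b-\ell}$ for some $\ell\ge0$, and a Clifford unitary maps its fixed space onto $\mathbb C^{2^\ell}\otimes e_0$ (see Nielsen and Chuang (2000)).

### 2.2 Pauli measurements

For each $j\ge2$ we observe $n$ outcomes in $\{-1,1\}$ with mean $\beta_j$, all independent. Let $N_j$ be their average, and put

$$\widehat\rho=d^{-1}\Big(I+\sum_{j\ge2}N_jB_j\Big). \tag{2.2}$$

The minimax risk over a class $\mathcal P$ is

$$\mathcal R(\mathcal P)=\inf_{\bar\rho}\sup_{\rho\in\mathcal P}\mathbb E\|\bar\rho-\rho\|_F^2,$$

where $\bar\rho$ ranges over all estimators. Throughout, $L=\log(nd)$. The positive constants $c$ and $C$ may vary between occurrences and are absolute unless stated otherwise.

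## 3 Estimation under both structures

### 3.1 Model set-up

For $0\le\delta<2$, with the convention $0^0=0$, define

$$S_\delta(A)=d^{-1}\sum_j|\mathrm{tr}(AB_j)|^\delta,\qquad \mathcal P_\delta(r,\pi)=\{\rho:\ \mathrm{rank}(\rho)\le r,\ S_\delta(\rho)\le\pi\}.$$

Let $\mathcal P_\delta(r,\pi,\lambda)$ be the subclass whose nonzero eigenvalues are at least $\lambda$. The parameters $r\le d$, $\pi$ and $\lambda$ may depend on $n$ and $d$. Since $S_\delta(\rho)\ge\|\rho\|_F^2\ge1/r$, we always take $r\pi\ge1$. The quantity $S_\delta$ is unchanged by Clifford conjugation and by tensoring with $e_0e_0^\dagger$. It equals 1 at stabilizer states.

**Remark 1** For vectors $u$ and $v$, the coefficients of $uv^\dagger$ with shift $x$ are, up to phases, the Walsh transform of $y\mapsto u_y\bar v_{y+x}$. Jensen's inequality and Parseval's identity give

$$S_\delta(uv^\dagger)\le\sum_x\Big(\sum_y|u_yv_{y+x}|^2\Big)^{\delta/2}\le\Big(\sum_y|u_y|^\delta\Big)\Big(\sum_y|v_y|^\delta\Big); \tag{3.1}$$

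see Tarabunga *et al.* (2024) for related inequalities. Hence the class of Cai, Kim and Wang (2017), in which each eigenvector $q$ has $\sum_y|q_y|^\delta\le\pi_0$, lies in $\mathcal P_\delta(r,r\pi_0^2)$. So do all its Clifford conjugates.

Our class contains further states. With $u=d^{-1/2}(1,\dots,1)^T$, the state $(e_0e_0^\dagger+uu^\dagger)/2$ lies in $\mathcal P_\delta(2,2)$. But $S_\delta(e_0u^\dagger)=d^{1-\delta/2}$, so by (3.1) no Clifford unitary makes its whole range sparse.

### 3.2 PCA followed by Pauli thresholding

Split the outcomes into four batches, each with $\lfloor n/4\rfloor$ outcomes per Pauli matrix. Let $\widehat\rho_1,\dots,\widehat\rho_4$ be the corresponding estimators (2.2). If only the $N_j$ are recorded, the batches can be formed by ordering the outcomes at random.

**Algorithm 1**

1. *PCA.* Let $\widehat r$ be the number of eigenvalues of $\widehat\rho_1$ exceeding $28/\sqrt n$. Let $U\in\mathbb C^{d\times\widehat r}$ contain the corresponding orthonormal eigenvectors.
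2. *Reconstruction.* Compute $\check\rho=\widehat\rho_2U(U^\dagger\widehat\rho_4U)^{-1}U^\dagger\widehat\rho_3$ and $\check\beta_j=\mathrm{Re}\,\mathrm{tr}(\check\rho B_j)$. Set $\check\rho=0$ if the formula is undefined.
3. *Thresholding.* Put $\widetilde\beta_j=\mathrm{sign}(\check\beta_j)(|\check\beta_j|-\gamma)_+$, where $\gamma=150\sqrt{\widehat rL/(nd)}$.
4. *Projection.* Output the density matrix $\widetilde\rho$ nearest to $d^{-1}\sum_j\widetilde\beta_jB_j$ in Frobenius norm.

Step 2 is the Nyström formula with independent factors. Xia and Yuan (2021) used sample splitting and spectral projection in a similar spirit, to estimate linear forms in matrix completion. The algorithm takes $O(d^3)$ operations. Its constants have not been optimized.

## 4 Minimax theory

### 4.1 Convergence rate

Put $\tau_n=\sqrt{rL/(nd)}$. The first theorem is an oracle inequality and needs no sparsity assumption.

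**Theorem 1** *There is an absolute constant $C_0$ with the following property. Suppose that $\rho$ has rank at most $r$, that its nonzero eigenvalues are at least $\lambda$, and that*

$$d\ge16,\qquad L\le\sqrt d,\qquad n\lambda^2\ge C_0\max(1,r^3/d). \tag{4.1}$$

*Then $\max_j|\check\beta_j-\beta_j|\le150\tau_n$ with probability at least $1-13(nd)^{-2}$, and*

$$\mathbb E\|\widetilde\rho-\rho\|_F^2\le\frac Cd\sum_j\min(\beta_j^2,\tau_n^2). \tag{4.2}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho$. Let $Q$ and $\widetilde Q$ contain the first $m$ eigenvectors of $\rho$ and $\widetilde\rho$, and write $\|\sin(Q,\widetilde Q)\|_F^2=\frac12\|QQ^\dagger-\widetilde Q\widetilde Q^\dagger\|_F^2$.

**Corollary 1** *Under (4.1), for $0\le\delta<2$ and $\rho\in\mathcal P_\delta(r,\pi,\lambda)$,*

$$\mathbb E\|\widetilde\rho-\rho\|_F^2\le C\pi\tau_n^{2-\delta},\qquad \mathbb E\|\sin(Q,\widetilde Q)\|_F^2\le\frac{C\pi\tau_n^{2-\delta}}{(\lambda_m-\lambda_{m+1})^2}.$$

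**Remark 2** Thresholding the $N_j$ directly leads to (4.2) with $L/n$ in place of $\tau_n^2$. The gain $d/r$ is exponential in the number of qubits. For fixed $r$ and $\lambda$, a constant number of outcomes per Pauli matrix suffices. On the class of Cai, Kim and Wang (2017), Corollary 1 loses a factor $\pi_0$ relative to their rate. In exchange it works after any unknown Clifford conjugation, and for all $\delta<2$ instead of $\delta<2/3$.

### 4.2 Optimality

**Theorem 2** *Fix $\delta\in[0,2)$ and $\kappa\in(0,1)$. Suppose that $\lambda\le1/(2r)$ and*

$$n\le d^{1/\kappa},\qquad r\pi\ge12,\qquad \pi\tau_n^{2-\delta}\le d^{-\kappa}\min(r/n,\,1/r). \tag{4.3}$$

*There are $c>0$ and $d_0$, depending only on $\delta$ and $\kappa$, such that for $d\ge d_0$,*

$$\mathcal R(\mathcal P_\delta(r,\pi,\lambda))\ge\begin{cases}c\,\pi\tau_n^{2-\delta},&0<\delta<2,\\ c\,(\sqrt{r\pi}\log d+r\pi)/(nd),&\delta=0.\end{cases}$$

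*If $r$ is a power of two, $r^2$ times the right side is a minimax lower bound for estimating the range of $\rho$ under the loss $\|\sin\|_F^2$, over the members of rank $r$.*

**Remark 3** Under (4.1) and the conditions of Theorem 2, Algorithm 1 is rate-optimal in $n$, $d$, $r$ and $\pi$ for every $0<\delta<2$. For $r$ a power of two and $\lambda=1/(2r)$, it is also rate-optimal for the range. When $n\ge r^2$, the last condition in (4.3) says that the new rate is polynomially smaller than the rate $r/n$ available from low rank alone.

### 4.3 Arbitrarily small eigenvalues

Dropping (4.1) costs at most one more logarithm, and this cost is sometimes unavoidable.

**Theorem 3** *For all $n$, $d$, $r$, $\pi$ and $0\le\delta<2$,*

$$\mathcal R(\mathcal P_\delta(r,\pi))\le C\pi\Big(\frac{r\log^2d}{nd}\Big)^{1-\delta/2}.$$

*Moreover, $\mathcal R(\mathcal P_0(2,2))\ge c\log^2d/(nd)$ for $d\ge16$.*

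**Remark 4** Take $\delta=0$, fixed $r\ge2$ and $\pi\ge6$, and $n$ at most polynomial in $d$. The minimax risk is of order $\log d/(nd)$ when (4.1) holds with $\lambda\le1/(2r)$. It is of order $\log^2d/(nd)$ when the eigenvalues are unrestricted. We do not know whether the extra logarithm is needed for $\delta>0$.

## 5 Exactly sparse pure states

At $\delta=0$ the bounds in Corollary 1 and Theorem 2 differ. For pure states, it is the upper bound that can be improved.

The signed Pauli matrices fixing a unit vector $\psi$ form a group of order $2^{b-\nu(\psi)}$. The integer $\nu(\psi)$ is the *stabilizer nullity* (Beverland *et al.* (2020)). It is the smallest $\nu$ for which a Clifford unitary maps $\psi$ into $\mathbb C^{2^\nu}\otimes e_0$. This gives the familiar bound $S_0(\psi\psi^\dagger)\le2^{\nu(\psi)}$. The next theorem is a converse.

**Theorem 4** *If $\psi\psi^\dagger$ has at most $\pi d$ nonzero Pauli coefficients, then $\nu(\psi)\le C\sqrt\pi$.*

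**Remark 5** The order $\sqrt\pi$ is sharp. Let $\psi$ be the W state, the uniform superposition of the $b\ge3$ strings of weight one. Then $S_0(\psi\psi^\dagger)\le b^2$ by (3.1). No nonzero shift preserves its support, and only two signed diagonal Pauli matrices fix it. Hence $\nu(\psi)=b-1$.

**Theorem 5** *For $n\ge1$, $d\ge16$ and $\pi\ge3$,*

$$\mathcal R(\mathcal P_0(1,\pi))\le C\,\frac{\sqrt\pi\log d+\pi\log^2\pi\,\log L}{nd}.$$

**Remark 6** Under (4.3), Theorems 2 and 5 show that the risk is of exact order $\sqrt\pi\log d/(nd)$ for $\pi\le\log^2d/(\log\log d)^6$. For larger $\pi$ they determine it as $(\sqrt\pi\log d+\pi)/(nd)$ up to a factor $O(\log^3\pi)$. The estimators in Theorems 3 and 5 use the class parameters and an exhaustive search. We do not claim that they are computationally efficient.

## 6 Proofs

### 6.1 Proofs of Theorem 1 and Corollary 1

Put $\omega=\sqrt{32/(nd)}$.

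**Lemma 1** *Let $E=\widehat\rho-\rho$, where (2.2) is computed from at least $n/8$ outcomes per Pauli matrix. Fix a matrix $A$, a matrix $U$ with $k$ orthonormal columns, and $t>0$. Each of the inequalities*

$$|\mathrm{tr}(AE)|\le\omega\|A\|_F\sqrt t,\qquad \|U^\dagger EU\|_2\le2\omega\sqrt{5k+t}$$

*holds with probability at least $1-4e^{-t}$.*

**Proof of Theorem 1.** Write $E_i=\widehat\rho_i-\rho$ and $\eta=28/\sqrt n$. For large $C_0$ we have $n\ge4$ and $\lambda\ge8\eta$. By Lemma 1 with $k=t=d$, we have $\|E_i\|_2\le\eta$ for $i=1,3,4$, except with probability $12e^{-d}\le12e^{-4L}$. All norm bounds below are on this event.

Let $k=\mathrm{rank}(\rho)$ and $\rho=Q\Lambda Q^\dagger$, where $Q$ has $k$ orthonormal columns. Weyl's inequality gives $\widehat r=k$. Since $(I-QQ^\dagger)\widehat\rho_1U=(I-QQ^\dagger)E_1U$,

$$\|(I-QQ^\dagger)U\|_2\le\eta/(\lambda-\eta)\le1/7.$$

Put $M=U^\dagger\rho U$ and $T=Q(U^\dagger Q)^{-1}$. Then

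$$\|T\|_2\le2,\qquad M\succeq(\lambda/2)I,\qquad \rho U=TM,\qquad \rho=TMT^\dagger.$$

Let $F=U^\dagger E_4U$ and $\widehat M=M+F$. We have $\|\widehat M^{-1}\|_2\le4/\lambda$ and $\|M\widehat M^{-1}\|_2\le3/2$. The identity $M\widehat M^{-1}M=M-F+F\widehat M^{-1}F$ yields

$$\check\rho-\rho=E_2U\widehat M^{-1}U^\dagger\widehat\rho_3+TM\widehat M^{-1}U^\dagger E_3-TFT^\dagger+TF\widehat M^{-1}FT^\dagger. \tag{6.1}$$

The $j$-th coefficients of the first three terms are $\mathrm{tr}(A_iE_i)$ for $i=2,3,4$, where

$$A_2=U\widehat M^{-1}U^\dagger\widehat\rho_3B_j,\qquad A_3=B_jTM\widehat M^{-1}U^\dagger,\qquad A_4=-UT^\dagger B_jTU^\dagger.$$

Each $A_i$, set to zero where undefined, is independent of $E_i$. Each has rank at most $k$ and spectral norm at most 4; for $A_2$, use $U^\dagger\widehat\rho_3=MT^\dagger+U^\dagger E_3$. Apply Lemma 1 conditionally, with $t=4L$. Except with probability $12d^2e^{-4L}$, these three terms contribute at most $24\omega\sqrt{kL}$ to every coefficient.

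Except with probability $4e^{-4L}$, we also have $\|F\|_2^2\le4\omega^2(5k+4L)$. Every coefficient of the last term in (6.1) is then at most

$$\frac{16k\|F\|_2^2}{\lambda}\le\omega\sqrt{kL}\cdot\frac{C\big(\sqrt{k^3/d}+\sqrt{kL/d}\big)}{\lambda\sqrt n}\le\omega\sqrt{kL}.$$

The last step uses $kL/d\le k/\sqrt d\le\max(1,k^3/d)$ and (4.1).

Hence $\max_j|\check\beta_j-\beta_j|\le25\omega\sqrt{kL}\le\gamma\le150\tau_n$ with the stated probability. On this event, soft thresholding gives $|\widetilde\beta_j-\beta_j|\le\min(|\beta_j|,2\gamma)$. Projection onto the convex set of density matrices does not increase the error. The exceptional event contributes at most $26(nd)^{-2}$ to the risk, while

$$d^{-1}\sum_j\min(\beta_j^2,\tau_n^2)\ge\min(1,\tau_n^2)/r\ge(nd)^{-1}.$$

This proves (4.2). ■

**Proof of Corollary 1.** The first bound follows from $\min(\beta_j^2,\tau_n^2)\le|\beta_j|^\delta\tau_n^{2-\delta}$. For the second, put $Z=QQ^\dagger-\widetilde Q\widetilde Q^\dagger$. As in Vu and Lei (2013), expanding in the eigenbasis of $\rho$ and using $\mathrm{tr}(\widetilde\rho Z)\le0$ gives

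$$\tfrac12(\lambda_m-\lambda_{m+1})\|Z\|_F^2\le\mathrm{tr}(\rho Z)\le\|\rho-\widetilde\rho\|_F\|Z\|_F.\qquad■$$

### 6.2 Proof of Theorem 2

Let $P_\beta$ be the law of the data with coefficients $\beta$. We use two standard facts (Cai, Kim and Wang (2017), Lemmas 1 and 2). First, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_\beta\|P_{\beta^0})\le n\sum_{j\ge2}\frac{(\beta_j-\beta_j^0)^2}{1-(\beta_j^0)^2}. \tag{6.2}$$

Second, suppose that $M\ge16$ parameters have pairwise distances at least $a$, and that their laws have divergence at most $\frac14\log M$ from one reference law. Fano's lemma then bounds the minimax squared risk below by $a^2/8$. Our reference law follows theirs. Our packing is confined to a subgroup, which keeps the quadratic part of the perturbation Pauli-sparse.

*Construction.* Let $r_0$ be the power of two in $(r/2,r]$, and put $D=d/r_0$ and $K=r_0\pi\ge6$. Write $\mathbb C^d=\mathbb C^D\otimes\mathbb C^{r_0}$. Give a Pauli matrix $B\otimes B'$ the *label* $(x,B')$, where $x$ is the shift of $B$. With phases ignored, the labels form an $\mathbb F_2$-vector space of size $dr_0$. Each label belongs to $D$ Pauli matrices.

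For a label $g=(x,B')$, let $W_g=e_x\otimes B'\in\mathbb C^{d\times r_0}$. These matrices are isometries, and they are orthogonal in the trace inner product. The coefficients of $r_0^{-1}W_gW_{g'}^\dagger$ have modulus 1 at the label $g+g'$ and vanish elsewhere.

Take integers $s\ge1$ and $2^{16}\le q\le d$ with $2sq\le dr_0$. Set

$$\epsilon^2=\frac{s\log q}{80nD}\le s\tau_n^2.$$

Our choices below have $s\le K\tau_n^{-\delta}$, so $\epsilon^2\le d^{-\kappa}$ by (4.3).

Choose a subspace of labels with size in $[2sq,4sq]$ that contains a label with $x\ne0$. At least half of its labels have $x\ne0$. From these, select $s$ disjoint blocks of $q$ labels each. A *word* $(g_1,\dots,g_s)$ picks one label from each block. A Hamming ball of radius $s/2$ contains at most $2^sq^{s/2}$ words. Hence there are $M\ge q^{s/4}\ge16$ words with pairwise Hamming distances at least $s/2$.

For each such word, put $V=s^{-1/2}\sum_i\pm W_{g_i}$. With independent random signs,

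$$\mathbb E\|V^\dagger V\|_F^2\le r_0+s^{-2}\binom s24r_0\le3r_0.$$

Fix signs for which $\|V^\dagger V\|_F^2\le3r_0$, and define

$$Y=\sqrt{1-\epsilon^2}\,W_0+\epsilon V,\qquad \rho_V=YY^\dagger/r_0.$$

Since $W_0^\dagger V=0$ and $\|V\|_F^2=r_0$, this is a density matrix of rank $r_0$. Its nonzero eigenvalues are at least $(1-\epsilon^2)/r_0\ge1/(2r)$.

*Separation and divergence.* Distinct words give $\|V-V'\|_F^2\ge r_0$. Comparing the off-diagonal blocks shows that

$$\|\rho_V-\rho_{V'}\|_F^2\ge2\epsilon^2(1-\epsilon^2)/r_0\ge\epsilon^2/r_0.$$

For $j\ge2$, take $\beta_j^0=1-\epsilon^2$ at the label 0 and $\beta_j^0=0$ elsewhere. At the label 0 we have $|\beta_j-\beta_j^0|\le\epsilon^2$ and $1-(\beta^0_j)^2\ge\epsilon^2$. Over the other labels, (2.1) gives $\sum\beta_j^2\le D(2\epsilon^2+3\epsilon^4)\le4D\epsilon^2$. Thus (6.2) is at most $5nD\epsilon^2\le\frac14\log M$. Whenever all the $\rho_V$ belong to the class, its minimax risk is at least

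$$\frac{\epsilon^2}{8r_0}=\frac{s\log q}{640\,nd}. \tag{6.3}$$

*The case $\delta>0$.* Expand $YY^\dagger$ into its $W_0W_0^\dagger$ term, its cross term and its $VV^\dagger$ term. These occupy 1, $s$ and at most $4sq$ labels, respectively. Applying Hölder's inequality to the last one, and then $\epsilon/\sqrt s\le\tau_n$, we obtain

$$r_0S_\delta(\rho_V)\le3\big[1+s(2\epsilon/\sqrt s)^\delta+(4sq)^{1-\delta/2}(3\epsilon^4)^{\delta/2}\big]\le3+12s\tau_n^\delta(1+q\epsilon^\delta).$$

Take $s=\lfloor K\tau_n^{-\delta}/48\rfloor$ and $q=\lfloor d^{\kappa\delta/4}\rfloor$. Condition (4.3) implies $\tau_n^{2-\delta}\le d^{-\kappa}$ and $\pi\tau_n^{-\delta}\le d^{1-\kappa}$. For large $d$ we therefore have $s\ge K\tau_n^{-\delta}/96$, $q\ge2^{16}$, $2sq\le dr_0$ and $q\epsilon^\delta\le1$. It follows that $r_0S_\delta(\rho_V)\le3+K/2\le K$. Since $L\le(1+1/\kappa)\log d$, the bound (6.3) is at least $c\pi\tau_n^{2-\delta}$.

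*The case $\delta=0$.* Counting labels gives $r_0S_0(\rho_V)\le\min\{(s+1)^2,4sq\}$. The choice $s=\lfloor\sqrt K\rfloor-1$, $q=\lfloor d^\kappa/2\rfloor$ gives the bound $c\sqrt K\log d/(nd)$. If $K\ge2^{18}$, the choice $s=\lfloor K/2^{18}\rfloor$, $q=2^{16}$ gives $cK/(nd)$. For smaller $K$ the first bound implies the second. Both choices satisfy $2sq\le dr_0$, because $\pi\le d^{1-\kappa}$.

*The range.* Put $X=\epsilon(1-\epsilon^2)^{-1/2}V$. The projector $\Pi_V$ onto the range of $\rho_V$ satisfies

$$(I-W_0W_0^\dagger)\Pi_VW_0=X(I+X^\dagger X)^{-1}.$$

Since $t^3/(1+t^2)\le t^2/2$, this matrix is within $\frac12\|X^\dagger X\|_F\le\epsilon^2\sqrt{3r_0}$ of $X$ in Frobenius norm. Hence $\|\Pi_V-\Pi_{V'}\|_F\ge\epsilon\sqrt{r_0}/2$ for large $d$. Fano's lemma gives a constant times $r_0^2$ times (6.3). ■

### 6.3 Proof of Theorem 3

Say that $\mathcal P$ has *entropy at most $h$ at scale $R$* if, for every $\rho_0\in\mathcal P$, the ball $\{\rho\in\mathcal P:\|\rho-\rho_0\|_F\le R\}$ can be partitioned into at most $e^h$ sets of diameter at most $R/2$. The next lemma is a form of the local entropy method (Birgé (1983)).

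**Lemma 2** *Suppose that $nd\epsilon^2\ge1$ and that $\mathcal P$ has entropy at most $h_i$ at scale $2^i\epsilon$. If $h_1+\dots+h_l\le C_12^lnd\epsilon^2$ for all $l\ge1$, then $\mathcal R(\mathcal P)\le C\epsilon^2$, with $C$ depending only on $C_1$.*

**Lemma 3** *Let $0<t\le1$ and $k=r\pi t^{-\delta}$. Then $\mathcal P_\delta(r,\pi)$ has entropy at most $Ck\log^2d$ at every scale $R\ge16(\pi t^{2-\delta})^{1/2}$.*

**Proof.** We use Maurey's sampling argument, which Liu (2011) applied to Pauli matrices. Let $\rho$ lie in the ball around $\rho_0$, and put $\Delta=\rho-\rho_0$. Let $J$ index the coefficients at which $\rho$ or $\rho_0$ exceeds $t$ in modulus. Then $|J|\le2dk/r$ and $\|\Delta-\Delta_J\|_F\le R/8$. By Cauchy–Schwarz, $\Delta_J$ lies in the convex hull of the matrices $\pm aB_j$, where $a=R\sqrt{2k/r}$.

Let $Y$ be the average of $m$ independent draws from these matrices, each with mean $\Delta_J$. The matrix Hoeffding inequality (Tropp (2012), Theorem 1.3) gives

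$$\mathbb P(\|Y-\Delta_J\|_2\ge u)\le2d\exp\{-mu^2/(32a^2)\}.$$

Take $u=R/(8\sqrt{2r})$ and $m=\lceil2^{13}k\log(4d)\rceil$. Some realization then has $\|Y-\Delta_J\|_2\le u$, and we assign it to $\rho$. There are at most $(2d^2)^m$ realizations.

If $\rho$ and $\rho'$ receive the same $Y$, then $Z=\rho-\rho'$ equals $A+A'$ with $\|A\|_2\le2u$ and $\|A'\|_F\le R/4$. Since $Z$ has rank at most $2r$,

$$\|Z\|_F^2=\mathrm{tr}\{Z(A+A')\}\le\|Z\|_F\big(2u\sqrt{2r}+R/4\big)=\|Z\|_FR/2.\qquad■$$

**Proof of Theorem 3.** Put $t^2=r\log^2d/(nd)$. If $t>1$, the upper bound follows from $\|\rho\|_F^2\le\pi$. Otherwise apply Lemmas 2 and 3 with $\epsilon^2=64\pi t^{2-\delta}$, for which $nd\epsilon^2=64k\log^2d$.

For the lower bound, consider the $M=2^{b(b-1)/2}$ forms $f(y)=\sum_{i<i'}f_{ii'}y_iy_{i'}$ over $\mathbb F_2$. The graph states $u_f=d^{-1/2}\sum_y(-1)^{f(y)}e_y$ are stabilizer states, and $|u_f^\dagger u_{f'}|\le1/2$ for $f\ne f'$. Put $\theta^2=\log M/(4nd)$ and

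$$\rho_f=(1-\theta)e_0e_0^\dagger+\theta u_fu_f^\dagger\in\mathcal P_0(2,2).$$

These matrices have pairwise distances at least $\theta$, and they share one diagonal. With that diagonal matrix as the reference, (6.2) is at most $nd\theta^2=\frac14\log M$. Fano's lemma gives the bound $\theta^2/8$. ■

### 6.4 Proof of Theorem 4

We use two known results.

**(F1)** If a pure state $\psi\psi^\dagger$ has $d^{-1}\sum_j\beta_j^4\ge\theta$, then $|\phi^\dagger\psi|^2\ge c\theta^C$ for some stabilizer state $\phi$. This is Theorem 1.3 of Arunachalam, Bravyi and Dutt (2024), where the sum is written as the eighth power of a Gowers norm; see also Bao, van Dordrecht and Helsen (2024). It rests on Gowers *et al.* (2025).

**(F2)** If $T\subset\mathbb F_2^b$ is nonempty and $|T+T|\le a|T|$, then $\dim\mathrm{span}(T)\le\log_2|T|+Ca$ (Green and Tao (2009)).

Let $\rho=\psi\psi^\dagger$ have $S_0(\rho)\le\pi$. Define two measures on $\mathbb F_2^b$ by

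$$\mu(y)=|\psi_y|^2,\qquad \alpha(x)=d^{-1}\#\{j:\beta_j\ne0,\ B_j\text{ has shift }x\}.$$

Then $\mu$ is a probability measure and $\alpha$ has total mass at most $\pi$. Write $*$ for convolution. The first lemma is a block form of the uncertainty principle of Donoho and Stark (1989).

**Lemma 4** *For any two cosets $A,A'$ of a subspace of $\mathbb F_2^b$,*

$$\mu(A)\mu(A')\le\alpha(A+A')\,(\mu*\mu)(A+A').$$

**Proof.** Let $J$ index the Pauli matrices with shift in $A+A'$. The matrix $\rho_J$ keeps the entries $\rho_{yy'}$ with $y+y'\in A+A'$ and sets the others to zero. Thus $\|\rho_J\|_F^2=(\mu*\mu)(A+A')$. Its $A\times A'$ submatrix has squared spectral norm $\mu(A)\mu(A')$. Finally,

$$\|\rho_J\|_2\le d^{-1}\sum_{j\in J}|\beta_j|\le\alpha(A+A')^{1/2}\|\rho_J\|_F.\qquad■$$

**Lemma 5** *Every subspace $H$ with $\mu(H)>0$ lies in a subspace $H_1$ such that $\mu(H_1^c)\le\mu(H^c)/2$ and*

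$$\dim H_1\le\dim H+C\sqrt\pi+C\log\{1/\mu(H)\}.$$

Iterating Lemma 5 is not enough, because the entries of $\psi$ may occupy arbitrarily many scales. The next lemma discards accumulated dimensions at a small cost in mass.

**Lemma 6** *Let $H_0\subset H$ be subspaces with $\mu(H_0)\ge1/2$ and $t=\mu(H^c)>0$. Suppose that $\alpha(A)\le k$ for every coset $A\ne H$ of $H$. Then there is a subspace $H_2$ with*

$$H_0\subset H_2\subset H,\qquad \dim H_2\le\dim H_0+32k,\qquad \mu(H_2^c)\le3t/2.$$

**Proof.** Let $\mu_1$ and $\mu_2$ be the restrictions of $\mu$ to $H$ and $H^c$. The measure $\mu_2*\mu_2$ has total mass $t^2$. Hence some coset $A\ne H$ has $\mu(A)>0$ and $(\mu_2*\mu_2)(A)\le t\mu(A)$. Let $u$ be $\mu$ conditioned on $A$. On subsets of $A$,

$$\mu*\mu=\mu(A)\,(2u*\mu_1+\zeta),$$

where $\zeta$ is a measure of mass at most $t$.

For a subspace $H'\subset H$, call an $H'$-coset $F\subset A$ *heavy* if $\alpha(F)>1/16$. There are at most $16k$ heavy cosets. If $F$ is not heavy and $F'\subset A$ is any $H'$-coset, Lemma 4 gives

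$$u(F')\mu(F+F')\le\tfrac1{16}\{2(u*\mu_1)(F)+\zeta(F)\}. \tag{6.4}$$

First take $H'=H_0$ and $F'=F$. Summing (6.4) shows that the cosets that are not heavy have total $u$-mass at most $3/8$. The heavy cosets lie in one coset $g+H_1$, where $H_0\subset H_1\subset H$ and $\dim H_1\le\dim H_0+16k$. Thus $u(g+H_1)\ge1/2$ and $\mu(H_1)\ge1/2$.

Next take $H'=H_1$. Add at most $16k$ dimensions to $H_1$ to obtain $H_2\subset H$ such that $g+H_2$ contains every heavy $H_1$-coset. For an $H_1$-coset $F\subset A\setminus(g+H_2)$, average (6.4) over the two choices $F'=F$ and $F'=g+H_1$. This gives

$$\tfrac14\{u(F)+\mu(F+g)\}\le\tfrac1{16}\{2(u*\mu_1)(F)+\zeta(F)\}.$$

Put $a=u(A\setminus(g+H_2))+\mu(H\setminus H_2)$. The measure $u*\mu_1$ gives mass at most $a$ to $A\setminus(g+H_2)$. Summing over $F$ therefore gives $a/4\le(2a+t)/16$, so $a\le t/2$. Hence $\mu(H_2^c)\le t+a\le3t/2$. ■

**Proof of Theorem 4.** Since $d^{-1}\sum_j\beta_j^2=1$, Cauchy–Schwarz gives $d^{-1}\sum_j\beta_j^4\ge1/\pi$. By (F1), after a Clifford unitary we may assume $\mu(0)\ge c\pi^{-C}$. Lemma 5 applied to $\{0\}$ gives a subspace $H_0$ with $\mu(H_0)\ge1/2$ and $\dim H_0\le C\sqrt\pi$.

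Let $C_1\sqrt\pi$ bound the increase of dimension in Lemma 5 when $\mu(H)\ge1/2$. Put

$$m=\dim H_0+(32+C_1)\sqrt\pi.$$

Among the subspaces that contain $H_0$ and have dimension at most $m$, let $H_*$ have the largest $\mu$-mass.

Start from $H_*$. Whenever the current subspace has another coset of $\alpha$-mass greater than $\sqrt\pi$, adjoin that coset. Each step adds one dimension. The adjoined cosets are disjoint, so there are at most $\sqrt\pi$ steps. Call the final subspace $H$.

Suppose that $t=\mu(H^c)>0$. Apply Lemma 6 with $k=\sqrt\pi$, and then Lemma 5. The resulting subspace contains $H_0$ and has dimension at most $m$. Its complement has mass at most $3t/4<t\le\mu(H_*^c)$, contradicting the choice of $H_*$.

Thus $\psi$ is supported on $H$. It is fixed by the diagonal Pauli matrices with $z\in H^\perp$, and so $\nu(\psi)\le\dim H\le m+\sqrt\pi\le C\sqrt\pi$. ■

### 6.5 Proof of Theorem 5

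**Lemma 7** *Let $\pi\ge3$, $d\ge16$, $D=2^\ell\le d$ and $1\le\ell\le C\sqrt\pi$. Put $\xi=\log\pi\,\log L$. There is a family of at most $e^{C\pi\xi}$ sets $J\subset\{1,\dots,D^2\}$, each satisfying $D\le|J|\le De^{C\xi\log\pi}$, with the following property. Every pure state $\rho$ in dimension $D$ with $S_0(\rho)\le\pi$ has $\|\rho-\rho_J\|_F\le(nd)^{-4}$ for some $J$ in the family.*

**Proof of Theorem 5.** Theorem 3 covers $\pi>\sqrt d$, so assume $\pi\le\sqrt d$. Put $h=\sqrt\pi\log d+\pi\xi\log\pi$ and $\epsilon^2=h/(nd)$. We first show that $\mathcal P_0(1,\pi)$ has entropy at most $Ch$ at every scale $R\in[\epsilon,1/2]$. Fix the center $\psi_0\psi_0^\dagger$ of a ball of radius $R$. Every $\psi\psi^\dagger$ in the ball has $|\psi^\dagger\psi_0|^2\ge7/8$.

*Reduction of the dimension.* Let $g$ and $g_0$ be signed Pauli matrices fixing $\psi$ and $\psi_0$, respectively. If they anticommute, or if $g=-g_0$, then $\psi^\dagger g_0\psi\le0$. This would give $|\psi^\dagger\psi_0|^2\le\psi^\dagger(I+g_0)\psi/2\le1/2$, a contradiction. So the two fixing groups generate an abelian group without $-I$, which has order at most $d$.

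By Theorem 4, their intersection has order at least $2^{b-\ell}$, where $\ell=\min(b,2\lceil C\sqrt\pi\rceil)$. The group fixing $\psi_0$ has at most $d^\ell$ subgroups of order $2^{b-\ell}$, since each is the common kernel of $\ell$ characters. Partition the ball according to such a subgroup fixing $\psi$, and apply the corresponding Clifford unitary. At an entropy cost of $\ell\log d$, we may work in dimension $D=2^\ell$.

*Covering in dimension $D$.* Partition further according to the set $J$ of Lemma 7. Fix one part and a member $\rho_1$ of it. For $\rho$ in that part, put $v(\rho)=(\rho-\rho_1)_J\psi_0$. The matrix $(\rho-\rho_1)_J$ has at most $2\pi D$ nonzero coefficients and Frobenius norm at most $2R$.

Let $G$ be a standard complex Gaussian vector, and put $t=\log(|J|/D)$. By Cauchy–Schwarz,

$$\sup_\rho|G^\dagger v(\rho)|^2\le4R^2\Big\{2\pi t+D^{-1}\sum_{j\in J}\big(|G^\dagger B_j\psi_0|^2-t\big)_+\Big\}.$$

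Each $|G^\dagger B_j\psi_0|^2$ is a standard exponential variable, so the right side has mean $4R^2(2\pi t+1)$. Sudakov's inequality bounds the logarithm of the covering number of the vectors $v(\rho)$, at radius $a$, by $Ca^{-2}\mathbb E\sup_\rho|G^\dagger v(\rho)|^2$. They can therefore be divided into $e^{C(\pi t+1)}$ sets of diameter at most $R/8$.

If $\rho=\psi\psi^\dagger$ and $\rho'$ fall in the same set, then

$$\tfrac12\|\rho-\rho'\|_F\le|\psi^\dagger\psi_0|\,\|(I-\rho')\psi\|_2\le\|(\rho-\rho')\psi_0\|_2\le R/8+2(nd)^{-4}\le R/4.$$

The total entropy is at most $\ell\log d+C\pi\xi+C\pi\xi\log\pi\le Ch$, as claimed.

*Larger scales.* At scales $R\ge4$ the entropy is zero. At most three of the scales $2^i\epsilon$ lie in $(1/2,4)$. At each of them, Lemma 3 with a small threshold bounds the entropy by $C\pi\log^2d$. These scales enter $h_1+\dots+h_l$ only if $2^l\epsilon>1/2$, and in that case

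$$2^lh\ge\tfrac12\sqrt{ndh}\ge\tfrac12\sqrt{d\pi}\ge c\pi\log^2d.$$

Lemma 2 now gives $\mathcal R(\mathcal P_0(1,\pi))\le C\epsilon^2$. ■

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By Hoeffding's lemma, each $N_j-\beta_j$ is sub-Gaussian with variance proxy $8/n$. By (2.1), the real and imaginary parts of

$$\mathrm{tr}(AE)=d^{-1}\sum_{j\ge2}(N_j-\beta_j)\mathrm{tr}(AB_j)$$

have variance proxy at most $8\|A\|_F^2/(nd)$. This proves the first inequality.

The unit sphere of $\mathbb C^k$ has a $1/4$-net with at most $9^{2k}\le e^{5k}$ points. The norm $\|U^\dagger EU\|_2$ is at most twice the maximum of $|v^\dagger U^\dagger EUv|$ over this net. A union bound proves the second inequality. ■

**Proof of Lemma 2.** Let $\mathcal M$ be a maximal subset of $\mathcal P$ with pairwise distances greater than $\epsilon$. Let $\bar\rho$ be a point of $\mathcal M$ nearest to $\widehat\rho$. Choose $\rho_0\in\mathcal M$ within $\epsilon$ of $\rho$. By repeated partitioning, at most $\exp(C_12^lnd\epsilon^2)$ points of $\mathcal M$ lie within $2^l\epsilon$ of $\rho_0$.

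Put $Z=\bar\rho-\rho_0$ and $E=\widehat\rho-\rho$. The definition of $\bar\rho$ gives $\|Z\|_F^2\le2\,\mathrm{tr}(ZE)+2\epsilon\|Z\|_F$. If $\|Z\|_F>4\epsilon$, it follows that $\mathrm{tr}(ZE)>\|Z\|_F^2/4$. For a fixed $Z$, Lemma 1 bounds the probability of this event by $4\exp(-nd\|Z\|_F^2/512)$. Hence, for $l\ge3$,

$$\mathbb P\big(2^{l-1}\epsilon<\|Z\|_F\le2^l\epsilon\big)\le4\exp\big\{-(4^{l-1}/512-C_12^l)\,nd\epsilon^2\big\}.$$

Summing over all $l$ beyond a constant depending on $C_1$ gives $\mathbb E\|Z\|_F^2\le C\epsilon^2$. ■

### A.2 Proofs of Lemmas 5 and 7

For a nonnegative function $w$ on a finite $\mathbb F_2$-vector space, put $w^\star(x)=\max_yw(y)w(x+y)$.

**Lemma 8** *Let $w$ be a probability measure with $\sum_xw^\star(x)^{1/2}\le a$. Then there is a set $T$ containing $\{w>\|w\|_\infty/2\}$ such that*

$$w(T)\ge1/2,\qquad |T+T|\le4a|T|,\qquad |T|\le16a^2/\|w\|_\infty.$$

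**Proof.** Let $T_u=\{w>u\}$. Since $w^\star>u^2$ on $T_u+T_u$, we have $\int_0^\infty|T_u+T_u|\,du\le a$. Put

$$\Phi(u)=\int_0^u|T_{u'}|\,du'=\sum_x\min\{w(x),u\}.$$

The hypothesis implies $\sum_x(w(x)\|w\|_\infty)^{1/2}\le a$, and so $\Phi(u)\le a(u/\|w\|_\infty)^{1/2}$. Thus $\Phi(u_1)\le1/4$ at $u_1=\|w\|_\infty/(16a^2)$. Also $\Phi(\|w\|_\infty/2)\ge1/2$, so $\Phi(u_2)=1/2$ for some $u_2\le\|w\|_\infty/2$.

Since $\int_{u_1}^{u_2}|T_u|\,du\ge1/4$, some $u\in[u_1,u_2]$ has $|T_u+T_u|\le4a|T_u|$. For this $u$ we have $|T_u|\le1/u_1$ and $w(T_u^c)\le\Phi(u)\le1/2$. ■

**Proof of Lemma 5.** Pass to the quotient by $H$, where Lemma 4 applies to single points. Let $\eta=1-\mu(0)$, which we may assume is positive. Let $w$ be $\mu$ conditioned on the nonzero points. For $x\ne0$,

$$(\mu*\mu)(x)=2\mu(0)\mu(x)+\eta^2(w*w)(x)\le2\eta\|w\|_\infty, \tag{A.1}$$

and Lemma 4 gives

$$\max\{\mu(0)\mu(x),\ \eta^2w^\star(x)\}\le\alpha(x)(\mu*\mu)(x). \tag{A.2}$$

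Summing (A.2) over $x\ne0$ and using (A.1) yields $\|w\|_\infty\ge\mu(0)/(2\pi)$.

If $x\ne0$ and $w^\star(x)>0$, the same two relations give

$$\frac1{\alpha(x)}\le2+\frac{(w*w)(x)}{w^\star(x)}\le\frac{3(w*w)(x)}{w^\star(x)}.$$

Also $w^\star(0)\le(w*w)(0)$. By Cauchy–Schwarz, $\sum_xw^\star(x)^{1/2}\le\sqrt{3\pi+1}\le2\sqrt\pi$.

Lemma 8 now gives a set $T$ with $w(T)\ge1/2$, $|T+T|\le8\sqrt\pi|T|$ and $|T|\le128\pi^2/\mu(0)$. Take $H_1$ to be the preimage of $\mathrm{span}(T)$, and apply (F2). ■

**Proof of Lemma 7.** Choose a Clifford unitary after which $\|\mu\|_\infty\ge\pi^{-C}$, as (F1) allows. There are at most $2^{C\ell^2}\le e^{C\pi}$ choices. Put $v=\mu/\|\mu\|_\infty$ and $\Psi(\theta)=\sum_yv(y)^\theta$, so that $\Psi(1)\le\pi^C$.

For $0<\theta\le1$ and $v^\star(x)>0$, Lemma 4 gives

$$\frac1{\alpha(x)}\le\sum_y\frac{v(y)v(x+y)}{v^\star(x)}\le\sum_y\Big(\frac{v(y)v(x+y)}{v^\star(x)}\Big)^\theta.$$

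By Cauchy–Schwarz, and since $\|v\|_\infty=1$,

$$\Psi(\theta/2)\le\sum_xv^\star(x)^{\theta/2}\le\sqrt\pi\,\Psi(\theta). \tag{A.3}$$

Take $\theta=2^{-\lceil\log_2(15L)\rceil}$. Iterating (A.3) gives $\log\Psi(\theta)\le C\xi$. By (A.3), Lemma 8 applies to $w=v^\theta/\Psi(\theta)$ with $a=\sqrt\pi$. It gives a set $T$ with $|T+T|\le4\sqrt\pi|T|$ and $\log|T|\le C\xi$. Outside $T$ we have $\mu\le2^{-1/\theta}\le(nd)^{-10}$, so $\mu(T^c)\le(nd)^{-9}$.

We enclose $T$ in a set with a short description, using the covering argument of Chang (2002). Put $m=\lceil8\sqrt\pi\rceil$ and $P_0=\{0\}$. Given $P_i$, choose a maximal $X\subset T$ for which the translates $x+P_i$, $x\in X$, are disjoint. If $|X|\ge m$, keep $m$ of its elements and set $P_{i+1}=P_i+X$. Otherwise stop. By maximality, we then have $T\subset T'=X+P_i+P_i$.

The set $P_i$ has $m^i$ elements and lies in the $i$-fold sumset of $T$. By Plünnecke's inequality (Tao and Vu (2006), Chapter 6), that sumset has at most $(4\sqrt\pi)^i|T|$ elements. So the process stops with $i\le\log_2|T|$. The set $T'$ is therefore specified by at most $C\sqrt\pi\,\xi$ vectors of $\mathbb F_2^\ell$, which leaves at most $e^{C\pi\xi}$ possibilities. Moreover, $|T'+T'|\le m^{4i+2}\le e^{C\xi\log\pi}$.

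Let $J$ index the Pauli matrices whose shift, after the chosen Clifford conjugation, lies in $T'+T'$. Then $|J|=D|T'+T'|$, and

$$\|\rho-\rho_J\|_F^2=(\mu*\mu)\big((T'+T')^c\big)\le2\mu(T^c)\le(nd)^{-8}.\qquad■$$
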